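# Sharp asymptotics and a converse theorem for the minimum mean squared error threshold of noisy wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansen and Bultheel gave a leading term for the minimum risk soft threshold $\lambda^*$ of a piecewise smooth signal, observed at $N$ points in Gaussian noise of variance $\sigma^2$. We find the next two terms and characterize the signals for which the expansion is valid. For $0<q<2$, the wavelet expansion of a bounded signal satisfies
$$\lambda^{*2}/\sigma^2=(2-q)\log N-(3-q)\log\log N+O(1)$$
if and only if the number of coefficients above $t$ is of exact order $t^{-q}$. We identify the bounded term up to $o(1)$ under a natural regularity condition. For piecewise polynomials the expansion starts with $2\log N-5\log\log N$. For piecewise smooth signals, the results also hold for the transform of the samples, and for the random threshold that minimizes the actual mean squared error.

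**Keywords:** wavelet, soft thresholding, risk, weak $\ell_q$ space, Tauberian theorem.

**AMS classification:** 62G08, 42C40, 41A25.

## 1 Introduction

Wavelet denoising depends on one number, the threshold. If it is too low, noise survives, and if it is too high, the features of the signal are damaged. The best value depends on the signal and on the number of observations. This paper determines that dependence for an individual signal. It also shows that, conversely, the best threshold reveals how sparse the signal is.

We observe $\boldsymbol y=\boldsymbol f+\boldsymbol\eta$, where $\boldsymbol f$ is a deterministic vector of length $N$ and the $\eta_i$ are independent $\mathcal N(0,\sigma^2)$ variables. An orthogonal wavelet transform turns this into
$$\boldsymbol w=\boldsymbol v+\boldsymbol\omega,$$
with noise of the same distribution. Let $\lambda^*$ be the soft threshold of minimum risk. Jansen and Bultheel [9] obtained $\lambda^*\sim\sigma\sqrt{2\log N}$ for piecewise polynomials. For piecewise Lipschitz $\alpha$ signals, their main theorem states that
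$$\frac{\lambda^{*2}}{\sigma^2}\sim\frac{4\alpha}{2\alpha+1}\log N.\tag{1}$$
As they point out, their argument gives the slowest possible growth, so (1) is really a lower bound. The argument also replaces the transform of the samples by exact inner products.

Formula (1) still serves as the reference value for the optimal threshold, also for other shrinkage rules [11]. The closest refinement that we know of is due to Jiang and Zhang [10, Lemma 2], who bound $\lambda^*$ from below in terms of the minimum risk. With $q=2/(2\alpha+1)$, their bound yields $\lambda^{*2}/\sigma^2\ge(2-q)\log N-(5-q)\log\log N-O(1)$. Other work studies thresholds that minimize a worst-case criterion [5, 6, 7] or an upper bound for the risk [1]. Terms in $\log\log N$ already occur in that setting [5].

We prove that every piecewise Lipschitz $\alpha$ signal satisfies
$$\frac{\lambda^{*2}}{\sigma^2}\ge(2-q)\log N-(3-q)\log\log N-O(1),\tag{2}$$
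and that this bound is attained. Our main result, Theorem 4, gives necessary and sufficient conditions for (2), for equality in (2), and for convergence of the bounded term. The idea of looking for such a converse comes from the work of Cohen, DeVore, Kerkyacharian and Picard [2], where weak $\ell_q$ conditions characterize the rate of the risk. Here they characterize the position of its minimum.

Section 2 fixes the models, and Section 3 reduces the problem to counting coefficients. Section 4 treats piecewise polynomials. Section 5 turns to general signals. Besides the main theorem, it contains the exact condition for (1), and a formula that gives $\lambda^*$ up to $o(1)$ even when (1) fails. Section 6 passes from the risk to the actual mean squared error.

## 2 Error criteria and signal models

### 2.1 Definitions

Soft thresholding replaces $w_i$ by $w_{\lambda,i}=\operatorname{sign}(w_i)(|w_i|-\lambda)_+$. The mean squared error (MSE) is
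$$R(\lambda)=\frac1N\|\boldsymbol w_\lambda-\boldsymbol v\|^2,$$
and the risk is $\mathrm ER(\lambda)$. We measure thresholds in units of $\sigma$, and write
$$u=\lambda/\sigma,\qquad u_*=\lambda^*/\sigma,\qquad n(t)=\#\{i:|v_i|>\sigma t\}.$$
Throughout, $N=2^J\to\infty$ and $\sigma$ is fixed. Positive constants $c,C$ may depend on the signal, the wavelet and $\sigma$, but not on $N$. The notation $x\asymp y$ means $cy\le x\le Cy$.

We use the orthonormal Daubechies wavelet $\psi$ with exactly $p$ vanishing moments, with scaling function $\varphi$ and multiresolution spaces $V_j$ [3]. Both functions are bounded and supported on $[0,L]$, where $L=2p-1$, and $\sum_k\varphi(x-k)=1$. The support of $\psi$ is the whole interval: there is no subinterval on which $\psi$ vanishes almost everywhere [12]. We put $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, with support $I_{jk}$.

Signals are bounded, $1$-periodic and nonzero in $L^2[0,1]$. The coefficients $\theta_i$ of a signal $f$ are its mean and the numbers $\theta_{jk}=\int_{\mathbb R}f\psi_{jk}$, for $j\ge0$ and $0\le k<2^j$. Their counting function is
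$$\nu(t)=\#\{i:|\theta_i|>t\}.$$
The sequence is in *weak $\ell_q$* if $\nu(t)=O(t^{-q})$. For $1/q=\alpha+1/2$, this is equivalent to an $L^2$ error $O(m^{-\alpha})$ in best $m$-term approximation [4].

We call $f$ *piecewise Lipschitz $\alpha$* if finitely many singular points divide each period into intervals on which $f^{(r)}$ is uniformly Hölder of order $\alpha-r$, where $r=\lceil\alpha\rceil-1$. We take such signals to be right continuous, and always assume $0<\alpha\le p$.

### 2.2 Inner products and samples

We consider two models.

**(P)** The signal is arbitrary, and $v_i=\sqrt N\theta_i$ for the mean and for the levels $j<J$.

**(S)** The signal is piecewise Lipschitz $\alpha$, and $\boldsymbol v$ is the periodic fast wavelet transform of the samples $f(i/N)$.

In (S) we have
$$v_{jk}=\sqrt N\int (Q_Nf)\,\psi_{jk},\qquad Q_Nf(x)=\sum_{i\in\mathbb Z} f(i/N)\varphi(Nx-i).$$
By the two-scale relations, $v_{jk}$ involves only samples in $I_{jk}$. It vanishes for polynomials of degree less than $p$. So in both models
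$$|\theta_{jk}|,\ \frac{|v_{jk}|}{\sqrt N}\ \le\ C2^{-j/2}\inf_{\deg P<p}\ \sup_{I_{jk}}|f-P|.\tag{3}$$
Moreover, $v_i/\sqrt N\to\theta_i$ for each fixed $i$, because in (S) $Q_Nf\to f$ boundedly almost everywhere.

**Lemma 1** *(a) In (P), $n(t)\le\nu(\sigma t/\sqrt N)$ for all $t>0$, with equality for $t\ge C$.*

*(b) Let $f$ be piecewise Lipschitz $\alpha$ and $q=2/(2\alpha+1)$. Then $\nu(t)\le Ct^{-q}$ and, in both models,*
$$n(t)\le CN^{q/2}t^{-q}\qquad(t>0).\tag{4}$$
*In (S) there is $\zeta>0$ such that, for fixed $\varepsilon\in(0,1)$, large $N$ and all $t\ge1/\log N$,*
$$\nu\Big(\frac{(1+\varepsilon)\sigma t}{\sqrt N}\Big)-CN^{q/2-\zeta}\le n(t)\le\nu\Big(\frac{(1-\varepsilon)\sigma t}{\sqrt N}\Big)+CN^{q/2-\zeta}.$$

**Proof:** Part (a) holds because $|\theta_{jk}|\le C/\sqrt N$ for $j\ge J$.

For (b), call $(j,k)$ *regular* if the interval $I=[(k-L)2^{-j},(k+L)2^{-j}]$ contains no singular point. Each level has a bounded number of irregular indices. By Taylor's formula, the bound (3) is at most $C2^{-j/q}$ for regular indices. It is at most $C2^{-j/2}$ for all indices. Counting the indices at which these bounds exceed a given value proves the bound on $\nu$, and also (4).

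For a regular index with $j<J$, let $g$ be $f$ minus its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at $k2^{-j}$. Put $\beta=\min(\alpha,1)$. On $I$ we have $|g(x)-g(y)|\le C2^{-j(\alpha-\beta)}|x-y|^\beta$. Since the translates of $\varphi$ sum to one,
$$|v_{jk}-\sqrt N\theta_{jk}|=\sqrt N\,\Big|\int(Q_Ng-g)\psi_{jk}\Big|\le C2^{J/2-j/q-\beta(J-j)}.$$
The exponent decreases in $j$, and it equals $-\beta(1-q/2)J$ at $j=qJ/2$. So for a small $\zeta\in(0,q/2)$, the difference is at most $CN^{-\zeta}$ whenever $j\ge(q/2-\zeta)J$. The remaining indices with $j<J$, including the irregular ones, number $O(N^{q/2-\zeta})$. Finally, only $O(\log\log N)$ indices with $j\ge J$ have $\sqrt N|\theta_{jk}|>\sigma/\log N$. □

## 3 The contribution of each coefficient to the slope of the error

We split the derivative of the MSE into a cost and a gain. Let $z_i=\omega_i/\sigma$ if $v_i\ge0$, and $z_i=-\omega_i/\sigma$ otherwise. With $h_i(t)=t\,\mathbf 1\{0<t<|v_i|/\sigma\}$, define
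$$a(u)=\sum_i\big[h_i(u-z_i)+h_i(-u-z_i)\big],\qquad b(u)=\sum_i(|z_i|-u)_+.$$
Put $A=\mathrm Ea$ and $B=\mathrm Eb$, and let $\phi$ be the standard normal density. After taking expectations, the next lemma is an integrated form of [9, Lemma 5].

**Lemma 2** *For all $u,u'\ge0$,*
$$\frac N{2\sigma^2}\big[R(\sigma u')-R(\sigma u)\big]=\int_u^{u'}(a-b).\tag{5}$$
*Furthermore,*
$$A(u)=\int_0^\infty n(t)\,t\,[\phi(u-t)+\phi(u+t)]\,dt,\qquad B(u)=2N\int_0^\infty t\,\phi(u+t)\,dt.\tag{6}$$

**Proof:** Take $\sigma=1$ and one coefficient $v\ge0$. Its squared error is continuous in $u$. Except at finitely many points, half its derivative is
$$(u-z)\mathbf 1\{u-z<v\}+(u+z)\mathbf 1\{u+z<-v\}.$$
Adding $(|z|-u)_+$ gives $h(u-z)+h(-u-z)$, which proves (5). Taking expectations and summing gives (6). □

We can write $A=2\phi H$ and $B=2\phi H_0$, where
$$H(u)=\int_0^\infty n(t)\,te^{-t^2/2}\cosh(ut)\,dt,\qquad H_0(u)=N\int_0^\infty te^{-t^2/2-ut}\,dt.$$
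Let $\boldsymbol v\ne0$. Then $H$ increases, $H_0$ decreases to zero, and $H(0)<H_0(0)$. So
$$\rho=A/B=H/H_0$$
is strictly increasing, and the risk has a unique minimizer, given by $\rho(u_*)=1$. This unimodality is known, see [14].

Jensen's inequality for the density $u^2te^{-ut}$, whose second moment is $6/u^2$, gives
$$e^{-3/u^2}\,\frac N{u^2}\le H_0(u)\le\frac N{u^2}.\tag{7}$$
We define the *effective number of coefficients* by
$$K=A(u_*)/u_*=B(u_*)/u_*.$$
By (7),
$$u_*^2=2\log\frac NK-3\log u_*^2+\log\frac2\pi+O(u_*^{-2}).\tag{8}$$
The next two lemmas compare $K$ with actual counts.

**Lemma 3** *If $u\ge2$, then $A(u)/u\ge n(u)/6$. If $u_*\ge2$, then*
$$n(u_*)/6\le K\le3\,n\big(1/(2u_*)\big).$$

**Proof:** For the lower bounds, restrict (6) to $u-1\le t\le u$ and use $\int_0^1\phi>1/3$.

For the upper bound, let $u=u_*$ and $t_0=1/(2u)$. The range $t\le t_0$ contributes at most $N\phi(u)\cosh(1/2)/(4u^2)$ to $A(u)$. By (7), this is less than $B(u)/2$. The range $t>t_0$ contributes at most $n(t_0)\,\mathrm E|u+z_1|\le\frac32u\,n(t_0)$. Since $A(u)=B(u)$, the claim follows. □

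**Lemma 4** *Fix $q\in[0,2)$ and $\varepsilon\in(0,1)$. If $u\to\infty$ and $n(t)\le M(u/t)^q$ for all $t>0$, then*
$$n((1+\varepsilon)u)-o(M)\le A(u)/u\le n((1-\varepsilon)u)+o(M).$$

**Proof:** The integral of $(t/u)[\phi(u-t)+\phi(u+t)]$ over $|t-u|\le\varepsilon u$ tends to one. On this range, $n(t)$ is $O(M)$ and lies between the two counts in the statement. The other values of $t$ contribute at most
$$2M\int_{s>0,\ |s-1|>\varepsilon}s^{1-q}\,u\,\phi(u(s-1))\,ds.$$
The integrand decreases to zero for $u\ge1/\varepsilon$, and it is integrable because $q<2$. So this term is $o(M)$. □

**Lemma 5** *In both models, $u_*\to\infty$, and $u_*\le\sqrt{2\log N}$ for large $N$.*

**Proof:** For fixed $t$ we have $n(t)/N\to0$. In (S) this follows from (4), and in (P) from $\nu(s)=o(s^{-2})$. Dominated convergence gives $\rho(u)\to0$ for each fixed $u$, so $u_*\to\infty$.

Now let $u=\sqrt{2\log N}$. Some $\theta_i$ is nonzero, so eventually $n(u)\ge1$ and $A(u)/u\ge1/6$. By (7), $B(u)/u\to0$. Hence $\rho(u)>1$. □

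## 4 The expansion for piecewise polynomials

### 4.1 How many coefficients does a knot produce?

We say that a knot has *order* $m$ if $f^{(m)}$ is the lowest derivative that jumps there. For $0\le m<p$, the coefficients near such a knot are governed by
$$G_m(y)=\int_y^\infty(t-y)^m\psi(t)\,dt.$$
This is a Lipschitz function that vanishes outside $(0,L)$. To count coefficients, we must know that it is not zero too often. Both of the following lemmas use standard arguments from the theory of refinable functions.

**Lemma 6** *$G_m\ne0$ almost everywhere on $[0,L]$.*

**Proof:** The derivative of a Lipschitz function vanishes almost everywhere on the zero set of that function. Since $G_m'=-mG_{m-1}$ and $G_0'=-\psi$, it suffices to prove the claim for $\psi$.

The restrictions of the functions in $V_0$ to $[0,1]$ form a finite-dimensional space. On that space,
$$\|g\|_2\le C\|g\|_1\le C\,|\{g\ne0\}|^{1/2}\|g\|_2,$$
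so $|\{g\neq0\}|\ge C^{-2}$ unless $g=0$. Because $\psi\in V_j$ for $j\ge1$, its restriction to any dyadic subinterval of $[0,L]$ of length $2^{-j}$ rescales to a nonzero element of this space. Hence the zero set of $\psi$ has no density point in $(0,L)$. □

**Lemma 7** *Let $p\ge2$. There are $j_0$ and $\delta>0$ such that, for every real $y$, we have $|G_m(2^jy-k)|>\delta$ for some $0\le j\le j_0$ and $k\in\mathbb Z$.*

**Proof:** By continuity and the compactness of $\mathbb R/\mathbb Z$, it suffices to exclude a point $y$ with $G_m(2^jy-k)=0$ for all $j\ge0$ and all $k$.

For such a $y$, let $s$ be the B-spline of degree $m$ with knots $y,\dots,y+m+1$. It is a combination of integer translates of $(t-y)_+^m$, so it is orthogonal to all $\psi_{jk}$ with $j\ge0$. Thus $s\in V_0$. By compact support, $\hat s=T\hat\varphi$ with a trigonometric polynomial $T$.

If $T$ had a complex zero $\xi$, the entire function $\hat s$ would vanish on $\xi+2\pi\mathbb Z$. This is impossible, since its zero set is $2\pi\mathbb Z\setminus\{0\}$. So $T$ is a monomial, and $\varphi$ is a multiple of a translate of $s$. A B-spline has orthogonal integer translates only if $m=0$. Then $L=1$, contrary to $p\ge2$. □

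### 4.2 The first three terms

**Theorem 1** *Let $f$ be a piecewise polynomial of degree less than $p$, with $r\ge1$ knots per period, of orders $m_1,\dots,m_r$. The following hold in both models.*

*(a) If $p\ge2$, then for every position of the knots*
$$\lambda^{*2}/\sigma^2=2\log N-5\log\log N+O(1).$$

*(b) If $p\ge1$ and the knots are normal numbers in base $2$, as is the case for almost all positions, then*
$$\frac{\lambda^{*2}}{\sigma^2}=2\log N-5\log\log N-\log(4\pi\kappa^2)+o(1),\qquad\kappa=\frac{2p-1}{\log2}\sum_{l=1}^r\frac1{2m_l+1}.$$

**Proof:** A wavelet coefficient vanishes unless $I_{jk}$ contains a knot, so $n(t)\le CJ$ for all $t>0$. Beyond a fixed level, each $I_{jk}$ contains at most one knot, and we may count the knots separately.

Near a knot $x$ of order $m$ we have $f(t)=P(t)+d\,(t-x)_+^m+O(|t-x|^{m+1})$, with $\deg P<p$ and $d\ne0$. For $x\in I_{jk}$ this gives
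$$v_{jk}=\sqrt N\,2^{-j(m+1/2)}\big[d\,G_m(2^jx-k)+O(2^{-j}+2^{j-J})\big].\tag{9}$$
The first error term comes from (3). The second occurs only in (S), and comes from $Q_Ng-g$ with $g=(t-x)_+^m$. If $m\ge1$, this difference is $O(2^{-j(m-1)}/N)$ on $I_{jk}$. If $m=0$, it is bounded and supported on an interval of length $O(1/N)$.

We count the coefficients of this knot that exceed $\sigma t$, uniformly for $1\le t\le J$. By (9), they lie on levels $j\le J/(2m+1)+O(1)$. There are at most $L+1$ of them per level, and at most $L$ if $x$ is irrational.

For a lower bound, fix small $\varepsilon,\delta>0$ and put
$$D_\delta(y)=\#\{k\in\mathbb Z:|G_m(y-k)|>\delta\}.$$
For large $J$, (9) shows that every level with $\varepsilon J\le j\le(1-\varepsilon)J/(2m+1)$ has at least $D_\delta(2^jx)$ coefficients above $\sigma J$.

In case (a), Lemma 7 gives at least one such coefficient in any $j_0+1$ consecutive levels. So $n(t)\asymp\log N$.

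In case (b), the sequence $2^jx$ is equidistributed modulo $1$. The function $D_\delta$ is bounded, periodic and lower semicontinuous. Therefore
$$\liminf_{M\to\infty}\frac1M\sum_{j<M}D_\delta(2^jx)\ge\int_0^1D_\delta=|\{|G_m|>\delta\}|.$$
By Lemma 6, the right-hand side tends to $L$ as $\delta\to0$. Letting $\varepsilon,\delta\to0$ and summing over the knots, we get $n(t)\sim\kappa\log N$.

Now use Lemma 5, and Lemma 4 with $q=0$, $M=CJ$ and $u=u_*$. They give $K\asymp\log N$ in case (a), and $K\sim\kappa\log N$ in case (b). Then (8) shows that $u_*^2\sim2\log N$. Substituting this back into (8) completes the proof. □

### 4.3 An example, and the gap with the universal threshold

Table 1 of [9] lists $\lambda^*$ for a piecewise linear signal with $\sigma=1$. From those values we can compute $K=B(u_*)/u_*$.

| $J$ | 14 | 16 | 18 | 20 |
|---|---|---|---|---|
| $\lambda^*$, from [9] | 2.131 | 2.475 | 2.796 | 3.114 |
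| $K$, approximately | 91 | 115 | 145 | 171 |

The growth of $K$ is close to linear in $J$, in agreement with the proof. The same data suggest a constant gap between $\lambda^*$ and the universal threshold. Theorem 1 shows that the gap does tend to zero, but very slowly:
$$\sigma\sqrt{2\log N}-\lambda^*\sim\frac{5\sigma\log\log N}{2\sqrt{2\log N}}.$$
This gap has a visible effect. The expected number of pure noise coefficients that survive is asymptotic to $Ku_*^2\asymp\log^2N$ at the optimum, whereas it tends to zero at the universal threshold.

## 5 General signals

### 5.1 Which coefficients determine the threshold?

We call a signal *compressible* if (4) holds for some $q\in(0,2)$. By Lemma 1, this includes every piecewise Lipschitz signal in either model. In (P) it includes every signal whose coefficients lie in some weak $\ell_q$ with $q<2$. For compressible signals, coefficients far below the threshold have no influence.

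**Lemma 8** *Assume (4), and put $\gamma=(2-q)/8$. The range $t\le\gamma u_*$ contributes a fraction $o(1)$ of the integral $H(u_*)$.*

**Proof:** By (4) and Lemma 5, this range contributes at most
$$CN^{q/2}u_*^{2-q}e^{\gamma u_*^2}\le CN^{1/2+q/4}\log N.$$
By (7), $H(u_*)=H_0(u_*)\ge cN/\log N$. □

This leads to a formula that needs no regularity of the counting function. For nonzero coefficients of a single magnitude, a relation of this form appears in [7]. See also [8].

**Theorem 2** *For a compressible signal, let*
$$U=\inf_{t\ge1}\Big\{\frac t2+\frac1t\log\frac N{n(t)}\Big\},$$
*where $\log(N/0)=\infty$. Then, for large $N$,*
$$0\le U-\frac{\lambda^*}\sigma\le C\,\frac{\log\log N}{\sqrt{\log N}}.$$

**Proof:** For $t\ge1$, restrict the integral $H(u_*)$ to $[t-1/u_*,t]$. With (7), this gives
$$\frac N{u_*^2}\ge\frac{n(t)\,e^{u_*t-t^2/2}}{4e\,u_*}.$$
Once $u_*\ge4e$, we have $n(t)e^{u_*t-t^2/2}\le N$ for all $t\ge1$. This says that $u_*\le U$.

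Next, put $T=3\sqrt{2\log N}\ge3u_*$. The range $t>T$ contributes at most $N\int_T^\infty te^{-t^2/6}dt=3N^{-2}$ to $H(u_*)$. By Lemma 8, the range $[\gamma u_*,T]$ therefore contributes at least $cN/\log N$. It must contain a point $t\ge1$ with
$$n(t)\,e^{u_*t-t^2/2}\ge cN/\log^2N.$$
Hence $U\le u_*+C(\log\log N)/t$. Since $n(t)\le CN^{q/2}$, the same inequality gives $u_*t\ge c\log N$, and so $t\ge c\sqrt{\log N}$. □

### 5.2 When is the leading term correct?

Let $\underline q$ and $\overline q$ be the lower and upper limits of $\log\nu(t)/\log(1/t)$ as $t\to0$.

**Theorem 3** *In (P), every signal satisfies*
$$\liminf_{N\to\infty}\frac{\lambda^{*2}}{\sigma^2\log N}=2-\overline q,\qquad\limsup_{N\to\infty}\frac{\lambda^{*2}}{\sigma^2\log N}=2-\underline q.$$
*In either model, a piecewise Lipschitz $\alpha$ signal satisfies (1) if and only if $\underline q=2/(2\alpha+1)$.*

**Proof:** By (8) and Lemma 5, $u_*^2=2\log N-2\log K+O(\log\log N)$. Put $t_N^\pm=N^{-1/2}(\log N)^{\pm1}$. For large $N$, Lemmas 1, 3 and 5 give
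$$\nu(t_N^+)/6-E_N\le K\le3\nu(t_N^-)+E_N.$$
Here $E_N=0$ in (P), and $E_N=O(N^{q/2-\zeta})$ in (S), with $q=2/(2\alpha+1)$.

The function $\nu$ is monotone, and $\log t^\pm_{2N}/\log t^\pm_N\to1$. So along either sequence, $\log\nu(t)/\log(1/t)$ has lower limit $\underline q$ and upper limit $\overline q$. This proves the first statement.

A piecewise Lipschitz $\alpha$ signal has $\overline q\le q$. If $\underline q=q$, the bounds above give $K=N^{q/2+o(1)}$, which is (1). If $\underline q<q$, they give $K\le N^{q/2-c}$ along a subsequence, and (1) fails. □

The ratio in Theorem 3 need not converge. Suppose that $\alpha$ is not an integer and that $\psi\in C^r$ for an integer $r>\alpha$. Then every wavelet series with $|\theta_{jk}|\le C2^{-j/q}$ is Lipschitz $\alpha$ [13]. Take $\theta_{jk}=2^{-j/q}$ on the levels $j=1!,2!,3!,\dots$, and zero elsewhere. This signal has $\overline q=q$ and $\underline q=0$. Its optimal threshold keeps oscillating between the value in (1) and the universal threshold.

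### 5.3 The second and third terms

For $0<q<2$, put
$$\tau_N=\sigma\sqrt{\frac{(2-q)\log N}N},\qquad c_q=\log\frac2\pi-(3-q)\log(2-q)+2q\log\sigma.$$
We define $\Gamma_N>0$ by
$$\frac{\lambda^{*2}}{\sigma^2}=(2-q)\log N-(3-q)\log\log N+c_q-2\log\Gamma_N.\tag{10}$$
The main theorem says that $\Gamma_N$ behaves like $t^q\nu(t)$ at $t=\tau_N$.

**Theorem 4** *Consider (P) with any $q\in(0,2)$, or (S) with $q=2/(2\alpha+1)$.*

*(a) The lower bound (2) holds, that is, $\Gamma_N=O(1)$, if and only if the coefficients of $f$ are in weak $\ell_q$. In that case, for every $\varepsilon\in(0,1)$,*
$$\tau_N^q\,\nu((1+\varepsilon)\tau_N)-o(1)\le\Gamma_N\le\tau_N^q\,\nu((1-\varepsilon)\tau_N)+o(1).\tag{11}$$

*(b) We have $\lambda^{*2}/\sigma^2=(2-q)\log N-(3-q)\log\log N+O(1)$ if and only if $\nu(t)\asymp t^{-q}$ as $t\to0$.*

*(c) Let $0\le\Gamma<\infty$. Then $\Gamma_N\to\Gamma$ for every $\sigma>0$ if and only if $t^q\nu(t)\to\Gamma$ as $t\to0$.*

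**Proof:** For fixed $s>0$, let $u_s$ be the square root of the right-hand side of (10), with $s$ in place of $\Gamma_N$. Then $\sigma u_s/\sqrt N\sim\tau_N$, and (7) gives
$$\tau_N^q\,B(u_s)/u_s\to s.\tag{12}$$
Since $\rho$ is strictly increasing,
$$\Gamma_N\le s\iff u_s\le u_*\iff A(u_s)\le B(u_s).\tag{13}$$

(a) Suppose that $\nu(t)=O(t^{-q})$. Then (4) holds, and Lemma 4 applies at $u=u_s$ with $M=C\tau_N^{-q}$. We use it with $\varepsilon/2$, and pass from $n$ to $\nu$ by Lemma 1. This gives
$$\tau_N^q\nu((1+\varepsilon)\tau_N)-o(1)\le\tau_N^q\frac{A(u_s)}{u_s}\le\tau_N^q\nu((1-\varepsilon)\tau_N)+o(1).\tag{14}$$
Both outer sequences are bounded.

Suppose that the upper bound in (11) fails. Then there are a subsequence and a fixed $s>0$ such that $\Gamma_N>s>\lim\tau_N^q\nu((1-\varepsilon)\tau_N)$. By (12) and (14), eventually $A(u_s)<B(u_s)$ on this subsequence. This contradicts (13).

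If the lower bound fails, there are a subsequence and a fixed $s>0$ such that $\Gamma_N<s<\lim\tau_N^q\nu((1+\varepsilon)\tau_N)$. Then eventually $A(u_s)>B(u_s)$, which again contradicts (13). So (11) holds, and $\Gamma_N$ is bounded.

Conversely, suppose that $\Gamma_N\le s$ for all large $N$. In (S), the weak $\ell_q$ condition holds by Lemma 1. In (P), Lemmas 1 and 3, together with (12) and (13), give
$$\nu(2\tau_N)\le n(u_s)\le6A(u_s)/u_s\le6B(u_s)/u_s\le C\tau_N^{-q}.$$
Since $\nu$ is monotone and $\tau_N/\tau_{2N}\to\sqrt2$, it follows that $\nu(t)=O(t^{-q})$.

(b) The expansion says that $\Gamma_N\asymp1$. By (a), either side of the equivalence implies (11). Take $\varepsilon=1/2$ there, and use again the monotonicity of $\nu$ and $\tau_N/\tau_{2N}\to\sqrt2$.

(c) If $t^q\nu(t)\to\Gamma$, then (11) places all limit points of $\Gamma_N$ between $(1+\varepsilon)^{-q}\Gamma$ and $(1-\varepsilon)^{-q}\Gamma$. Let $\varepsilon\to0$.

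Conversely, suppose that $\Gamma_N\to\Gamma$ for every $\sigma$. By (a), we may use (11). Fix $\varepsilon$, and consider the finitely many noise levels $\sigma=(1+\varepsilon)^l$, $0\le l\le l_0$, where $(1+\varepsilon)^{l_0}\ge2$. The corresponding numbers $\tau_N$ meet every interval $[x,(1+\varepsilon)x]$ with $x$ small enough.

Given a small $t$, choose one of these numbers in $[t/(1+\varepsilon)^2,\ t/(1+\varepsilon)]$, and one in $[t/(1-\varepsilon),\ t(1+\varepsilon)/(1-\varepsilon)]$. Apply the left inequality of (11) to the first and the right inequality to the second. By monotonicity of $\nu$,
$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^q\Gamma-o(1)\le t^q\nu(t)\le(1+\varepsilon)^{2q}\,\Gamma+o(1).$$
Let $\varepsilon\to0$. □

Under the assumptions of the example in Section 5.2, every $\Gamma>0$ occurs for a Lipschitz $\alpha$ signal: take $\theta_{jk}=(\Gamma/(2^j+k))^{1/q}$.

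### 5.4 Piecewise smooth signals

Lemma 1 and Theorem 4(a) give the sharp form of the bound behind (1).

**Corollary 1** *In both models, every piecewise Lipschitz $\alpha$ signal satisfies*
$$\frac{\lambda^{*2}}{\sigma^2}\ge\frac{4\alpha}{2\alpha+1}\log N-\frac{6\alpha+1}{2\alpha+1}\log\log N-O(1).$$

When the pieces have $p$ continuous derivatives, we can compute the bounded term from the signal itself. Put $\chi(y)=2^{\lceil\log_2y\rceil}$ for $y>0$, and $\chi(y)=0$ for $y\le0$.

**Corollary 2** *Suppose that $f^{(p)}$ is uniformly continuous on each of finitely many pieces, and is not identically zero. Then Corollary 1 holds with equality for $\alpha=p$. Put*
$$q=\frac2{2p+1},\qquad g(x)=\Big|\frac{f^{(p)}(x)}{p!}\int t^p\psi(t)\,dt\Big|^q.$$
*If the level sets $\{g=y\}$, $y>0$, have measure zero, then in both models (10) holds with*
$$\Gamma_N=\int_0^1\tau_N^q\,\chi\big(g(x)/\tau_N^q\big)\,dx+o(1).$$
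*This integral is a positive, continuous and periodic function of $\log\tau_N$.*

**Proof:** For real $\delta$ and $s>0$, define $\Pi_\delta(s)=\int_0^1s\,\chi((g+\delta)/s)\,dx$. Then
$$\Pi_\delta(2s)=\Pi_\delta(s),\qquad\int_0^1(g+\delta)_+\le\Pi_\delta(s)\le2\int_0^1(g+\delta)_+.$$

By Taylor's formula, $|\theta_{jk}|^q=2^{-j}(g(x)+o(1))$ as $j\to\infty$, uniformly over regular indices and $x\in[k2^{-j},(k+1)2^{-j})$. Fix $\delta>0$. On every sufficiently fine level, the number of coefficients above $t$ thus lies, up to $O(1)$, between the two values $2^j\,|\{x\in[0,1]:g(x)\mp\delta>2^jt^q\}|$.

Only $O(\log(1/t))$ levels contribute, and $\sum_{j\ge0,\,2^j<y}2^j=\chi(y)+O(1)$. Summing over the levels gives
$$\Pi_{-\delta}(t^q)-o(1)\le t^q\nu(t)\le\Pi_\delta(t^q)+o(1).$$
In particular $\nu(t)\asymp t^{-q}$, and Theorem 4(b) gives the first claim.

The function $\chi$ is continuous except at the powers of $2$. Under the condition on the level sets, dominated convergence shows that $\Pi_\delta(s)$ is jointly continuous at all points with $\delta=0$. Hence $\Pi_\delta\to\Pi_0$ uniformly on $[1,2]$, and by periodicity on $(0,\infty)$. Therefore $t^q\nu(t)=\Pi_0(t^q)+o(1)$. Insert this into (11) and let $\varepsilon\to0$. □

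## 6 From the risk to the mean squared error

The MSE is a random function of the threshold, and it may have several local minima. Jiang and Zhang [10, Theorem 2] compare risks with the expected value of its minimum. We locate the minimizers, with enough precision to preserve all three terms of our expansions. Minimizers exist, since $R$ is continuous and eventually constant.

**Theorem 5** *Let the signal be compressible. There are $C$ and $N_0$ such that, for $N\ge N_0$ and $0<\delta\le1$, with probability at least $1-C/(\delta^2K)$ every global minimizer $\hat\lambda$ of $R$ satisfies*
$$|\hat\lambda^2-\lambda^{*2}|\le3\delta\sigma^2.$$
*If infinitely many $\theta_i$ are nonzero, then $K\to\infty$, and $\hat\lambda^2-\lambda^{*2}\to0$ in probability.*

**Proof:** We use the variable $x\ge-u_*^2$ defined by $u=u_*+x/u_*$, and put $S(x)=B(u)/B(u_*)$. Since $B/\phi$ decreases,
$$S(x)\le e^{-x}\quad(x\ge0),\qquad S(x)\ge e^{|x|/2}\quad(x\le0).\tag{15}$$
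From $B'(u)=-2N\int_u^\infty\phi$ and (7), we get $|B'|/B\le C(1+u)$. Hence $|(\log S)'|\le C$ for $x\le2$.

*A lower bound for the MSE.* We damp the cost term at large thresholds by defining
$$d(x)=\frac{\min(1,2/\rho(u))\,a(u)-b(u)}{B(u_*)}.$$
The damping factor equals one for $x\le0$, and $a\ge0$. So (5) gives, for $x$ of either sign,
$$\frac N{2\sigma^2}\big[R(\sigma u)-R(\lambda^*)\big]\ge K\int_0^xd.\tag{16}$$

*The mean.* Let $N$ be large, $|x|\le1$ and $t\ge\gamma u_*$. Then $\partial_u\log\cosh(ut)=t\tanh(ut)\ge\gamma u_*/2$. By Lemma 8, these values of $t$ carry at least half of $H(u_*)$. The rest of $H$ is increasing and $H_0$ is decreasing. Therefore
$$\rho(u)\ge\tfrac12+\tfrac12e^{\gamma x/2}\quad(0\le x\le1),\qquad\rho(u)\le\tfrac12+\tfrac12e^{\gamma x/2}\quad(-1\le x\le0).$$
Since $\rho$ is monotone, $\mathrm Ed(x)=S(x)(\min(\rho(u),2)-1)$ has the sign of $x$, and
$$|\mathrm Ed(x)|\ge c\,S(x)\min(1,|x|)$$
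for all $x$. So $\Delta(x)=\int_0^x\mathrm Ed$ increases as $x$ moves away from zero. Using the bound on $(\log S)'$, we obtain
$$\Delta(x)\ge cx^2\ \ (|x|\le2),\qquad\Delta(x)\ge c\ \ (x\ge2),\qquad\Delta(x)\ge cS(x)\ \ (x\le-2).\tag{17}$$
The last of these follows by integrating over $[x,x+1]$.

*The variance.* Under the weight $t[\phi(u-t)+\phi(u+t)]$ on $(0,\infty)$, the mean of $t$ is $(1+u^2)/\mathrm E|u+z_1|\le C(1+u)$. Restricting the weight to $(0,|v_i|/\sigma)$ can only lower this mean. So each summand of $a(u)$ has second moment at most $C(1+u)$ times its mean. By independence, $\operatorname{Var}a(u)\le C(1+u)A(u)$.

Under the weight $te^{-t^2/2-ut}$, the mean of $t$ decreases in $u$. In the same way, this gives $\operatorname{Var}b(u)\le CB(u)$. Finally, $\min(1,2/\rho)^2A\le2B$ and $B(u_*)=Ku_*$. Together these yield
$$\operatorname{Var}d(x)\le C(1+x_+)\,S(x)/K.\tag{18}$$

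*All thresholds at once.* Let $\Delta_\delta(x)=\Delta(\operatorname{sign}(x)\max(|x|,\delta))$ for $x\ne0$, and
$$Y=\int_{-u_*^2}^\infty\frac{|d(x)-\mathrm Ed(x)|}{\Delta_\delta(x)}\,dx.$$
For $|x|\ge\delta$, the monotonicity of $\Delta$ gives $|\int_0^x(d-\mathrm Ed)|\le Y\Delta(x)$. On the event $Y<1$, (16) thus shows that $R(\sigma u)>R(\lambda^*)$ for all $|x|\ge\delta$. Every global minimizer then has $|x|<\delta$, which implies $|u^2-u_*^2|\le3\delta$.

By Minkowski's inequality, (15), (17) and (18),
$$(\mathrm EY^2)^{1/2}\le\frac C{\sqrt K}\Big[\int_0^2\frac{dx}{\max(x,\delta)^2}+\int_2^\infty\big(\sqrt{1+x}\,e^{-x/2}+e^{-x/4}\big)dx\Big]\le\frac C{\delta\sqrt K}.$$
Markov's inequality proves the first statement.

For the second, Lemmas 3 and 5 give $K\ge n(\sqrt{2\log N})/6$. This tends to infinity, because $v_i/\sqrt N\to\theta_i$ for every $i$. □

In particular, the expansions of Theorem 1 and Corollary 2 hold for the minimum MSE threshold, with the remainders understood in probability. The same is true for the expansions in Theorem 4(b) and, when $\Gamma>0$, in Theorem 4(c).

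## 7 Conclusion

For Gaussian white noise, the minimum risk threshold and the counting function of the wavelet coefficients determine each other asymptotically. The leading term records the exponent of the counting function. The two-term lower bound characterizes weak $\ell_q$, and the bounded term records the constant in the power law. This gives the exact range of validity of the formula of Jansen and Bultheel, and the sharp correction to it.

For smooth pieces, the bounded term is an explicit periodic function of $\log\tau_N$. For polynomial pieces with knots in almost any position, it depends only on the orders of the knots and the length of the wavelet. In both cases, the threshold that minimizes the actual error has the same expansion.
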